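# Fundamental Limits of Finite-Precision Recursion: The Exact Memory Cost of Prediction and Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits of state a recursive algorithm needs in order to learn. The basis is a dimension-free inequality, valid for every update rule and for all independent data with sub-Gaussian scores. A recursion that makes $P$ passes over $n$ samples with $b$ bits retains at most the Fisher information of $(2+o(1))Pb/\log_2 n$ scalar parameters, and this is attained. For Gaussian linear regression with $d\ll n$ parameters, it gives the exact memory cost of every statistical efficiency. There are two costs, one for describing the estimate and one for computing it. Generalization at a fixed horizon requires their maximum, whereas online prediction requires their sum. When $n$ is proportional to $d$, we obtain the optimal one-pass learning curve as a function of the number of bits per parameter.

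## I. Introduction

Recursive algorithms are used because they do not keep their data. The entropic bounds of Fang and Zhu [1] on prediction and generalization condition on all available data, so they treat a recursion and a batch method alike. Their bound for recursions concerns the size of a single step. This leaves open what a recursion can learn with a state of a given size, a question that goes back to finite-memory statistics [2]–[4].

The memory needed to *hold* an estimate is classical [5], [6]. If $d$ parameters of unit size can be learned to mean square error about $d/n$, their description takes about
$$B_0=\frac d2\log_2\frac nd$$
bits. We show that *computing* the estimate recursively has a second cost,
$$B_1=\frac d2\log_2 n .$$
For linear regression with $n/d\to\infty$ and $d\to\infty$, the least memory that gives statistical efficiency $\varphi\in(0,1]$ is asymptotically
$$\max\{B_0,\ \varphi B_1/P\}\quad\text{for generalization after $P$ passes},\qquad B_0+\varphi B_1\quad\text{for online prediction}.$$
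In fixed dimension, efficient prediction takes $d\log_2n$ bits, twice the description length. This lower bound extends to every regular parametric model.

When $n$ is proportional to $d$, the cost $B_0$ is negligible and $B_1$ governs the whole learning curve. Having a fraction $f<1$ of the $B_1$ bits is then exactly as harmful as discarding all but a fraction $f$ of the samples. No quantizer, number format or coding scheme does better.

The closest earlier results give orders of magnitude. Braverman, Garg and Woodruff [7] proved that computing a majority costs $\Omega(\log n)$ bits per coordinate, and [8] treats several passes. Wu, Wang and Deng [9] found the order of the minimax risk in streaming mean estimation, including a requirement of order $d\log d$ bits. Bounds of this kind cannot separate a maximum from a sum, and they do not determine a learning curve. For regression, [11] and [12] bound the order of the sample size when the noise is tiny or absent. The curve that appears below at $f=1$ is that of online Bayesian learning [13], [14].

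Several ideas are borrowed. Summing information over time scales comes from [7], and the one-message comparison of Fisher information with mutual information is in [10]. Gaussian side information is used to control posterior correlations as in [16], and modular registers are a form of binning [15]. The new step is that a useful recursion must be almost lossless at most time scales. At those scales its retained score is additive, and additivity fixes the entropy cost exactly.

Section II collects the tools. Section III proves the generic bound for recursions. Sections IV and V treat prediction and generalization, and Section VI concludes.

## II. Preliminaries

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. The Euclidean, Frobenius and operator norms are $|\cdot|$, $|\cdot|_F$ and $\|\cdot\|$.

**Definition 1.** A *$P$-pass recursion with $b$ bits* reads samples $D_1,\dots,D_n$ in this order $P$ times. Its state takes at most $2^b$ values. Each new state is an arbitrary measurable function of the old state, the current sample, the time, and an independent random seed. The seed is free and is also available to the output map.

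All entropies and conditional expectations are conditional on the seed, which we suppress. For one pass, $M_k$ denotes the state after $k$ samples.

**Definition 2.** In the *regression model*, $D_k=(x_k,y_k)$ with
$$y_k=\langle\theta,x_k\rangle+w_k,\qquad \theta\sim N(0,\rho I_d),\quad x_k\sim N(0,I_d/d),\quad w_k\sim N(0,1).$$
These variables are independent, and $\rho>0$ is fixed. The *excess error* at time $k$ is $R_k=\mathbb E(y-\hat y)^2-1$, where $(x,y)$ is a fresh sample and $\hat y$ is a function of $x$ and the state. With several passes, $R_n$ refers to the final state.

The best predictor is $\hat y=\langle\hat\theta,x\rangle$, where $\hat\theta$ is the conditional mean of $\theta$ given the state. For any predictor of this form, $R_k=\mathbb E|\theta-\hat\theta|^2/d$. For $t\ge0$, define $\mathcal E(t)\in(0,\rho]$ by
$$\frac1{\mathcal E(t)}-\frac1\rho+\ln\frac{\rho}{\mathcal E(t)}=t.\tag{1}$$

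We use the following standard facts.

**Lemma 1.**

(a) (Donsker–Varadhan; see [20].) Let $D$ be independent of $U$. Let $G=G(D)$ satisfy $\mathbb E e^{\langle\lambda,G\rangle}\le e^{s|\lambda|^2/2}$ for all $\lambda$. For any $S$ and any square-integrable $R=R(U,S)$,
$$\mathbb E\langle R,G\rangle\le I(S;D\mid U)+\tfrac s2\,\mathbb E|R|^2 .$$

(b) ([17].) If $\gamma$ is Gaussian with covariance at most $\tau I$, then any law $\mu$ can be coupled to $\gamma$ with mean square distance at most $2\tau\,\mathrm{KL}(\mu\|\gamma)$.

(c) ([16], [18].) Let $Z_t$ be $t\theta$ plus a standard Brownian motion independent of $(\theta,U)$, and let $\Sigma_t=\mathrm{Cov}(\theta\mid U,Z_t)$. Then
$$I(\theta;Z_\tau\mid U)=\frac12\int_0^\tau\mathbb E\operatorname{tr}\Sigma_t\,dt,\qquad \int_0^\infty\mathbb E|\Sigma_t|_F^2\,dt\le\mathbb E|\theta|^2 .$$

For a statistic $U$, let $F(U)$ be the trace of its Fisher information about $\theta$, averaged over the prior. The score of $U$ is the conditional expectation of the full score given $(\theta,U)$.

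**Lemma 2.** Let $U$ be a statistic of the regression data and $Z_t$. Put $\zeta=1/\rho+F(U)/d$ and $e=|\theta-\hat\theta(U)|^2/d$. Then
$$\mathbb Ee\ge\frac1\zeta,\qquad \mathbb E\frac1e\le\frac{\zeta}{(1-2/d)^2}\ \ (d\ge3),\qquad I(\theta;U)\ge\frac d2\ln\frac{\rho}{\mathbb Ee}.$$

*Proof.* The first is the van Trees inequality [19]. The third is the maximum-entropy bound that underlies [1]. For the second, the posterior density $p$ satisfies $\mathbb E\int|\nabla p|^2/p=d\zeta$. Hardy's inequality for $\sqrt p$ gives $\int|\nabla p|^2/p\ge(d-2)^2\int p/|\theta-\hat\theta|^2$. ∎

## III. Fundamental Limits of Recursion

In this section the samples are independent and otherwise arbitrary. Let $S_k$ be the tuple of the $P$ states reached just after reading $D_k$, one from each pass. Let $S_0$ be the tuple of starting states, and put $\Gamma=S_n$. Extend the stream to all integer times by constant samples that leave the states unchanged.

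**Observation 1.** Fix the seed and finitely many cut times. The event that the tuples at these cuts take prescribed values is an intersection of conditions on disjoint sets of samples. There is one condition for each interval between consecutive cuts, and one for all remaining samples. The condition for $(a,c]$ is that, in every pass, its samples carry the prescribed state at $a$ to the prescribed state at $c$.

Hence these sets of samples are independent given the tuples, and the conditional law of the samples in $(a,c]$ depends only on $(S_a,S_c)$. Also, $\Gamma$ determines $S_0$, so $S_a$ is a function of $(\Gamma,D_{\le a})$.

**Theorem 1.** There is a universal sequence $\delta_n\to0$ with the following property. Let $n\ge2$, and let $\xi_k=\xi_k(D_k)\in\mathbb R^d$ satisfy $\mathbb Ee^{\langle\lambda,\xi_k\rangle}\le e^{|\lambda|^2/2}$ for all $\lambda$. Then every $P$-pass recursion with $b$ bits satisfies
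$$\mathbb E\Big|\mathbb E\Big[\sum_{k=1}^n\xi_k\,\Big|\,\Gamma\Big]\Big|^2\le\frac{2}{\ln n}\Big(\sum_{k=1}^nH(S_k)+\delta_n\,nPb\Big).\tag{2}$$
In particular, the left side is at most $(2+o(1))\,nPb/\log_2n$.

*Proof.* Fix the seed, call the left side $F$, and set $\xi_k=0$ outside $\{1,\dots,n\}$. For $J=(a,c]$ put
$$G_J=\sum_{k\in J}\xi_k,\qquad Y_J=\mathbb E[G_J\mid S_a,S_c],\qquad v(J)=\mathbb E|Y_J|^2 .$$

*Step 1: most scales are almost lossless.* By Observation 1, conditioning on further cuts outside $J$ does not change $Y_J$. For disjoint $J,J'$, it also gives $\mathbb E\langle Y_J,Y_{J'}\rangle=\mathbb E\langle G_J,G_{J'}\rangle=0$.

Split $J$ into an initial interval $W$ and the remainder $W'$. Then $Y_J$ is a conditional expectation of $Y_W+Y_{W'}$, so
$$\mathbb E|Y_W+Y_{W'}-Y_J|^2=v(W)+v(W')-v(J).\tag{3}$$
Thus $A(L)=\sum_{a\in\mathbb Z}v((a,a+L])$ is subadditive.

Conditioning on all cuts of a partition into intervals of length $L$ gives $F\le\sum_Jv(J)$. Averaging over the $L$ such partitions gives $F\le A(L)/L$. Lemma 1(a) with $R=Y_{\{k\}}$ gives $v(\{k\})\le2H(S_{k-1},S_k)$, so $A(1)\le4nPb$. This last bound lets us assume that $n$ is large. We may also assume $F>nPb/\ln^2n$.

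Put $q=\lceil(\ln n)^{1/4}\rceil$. Let $m$ be maximal with $q^{m+1}\le n/\ln n$, and set $\Phi_i=A(q^i)/q^i$. The sequence $\Phi_i$ is nonincreasing and lies in $[F,4F\ln^2n]$. Therefore the losses $\ell_i=\ln(\Phi_i/\Phi_{i+2})$ satisfy
$$\sum_{i=0}^{m-1}\ell_i\le2\ln(4\ln^2n).\tag{4}$$

*Step 2: the cost of one window.* Fix $0\le i<m$ and $q<j\le q^2$, and put $s=q^i$ and $L=js$. For $c\in\mathbb Z$, let
$$a=c-L,\qquad J=(a,c],\qquad W=(a,a+s],\qquad \iota_{c,i,j}=I(S_c,\Gamma;D_W\mid D_{\le a}).$$
The vector $Y_J$ is a function of $(D_{\le a},S_c,\Gamma)$. Lemma 1(a) with $R=Y_J/L$ gives
$$\iota_{c,i,j}\ge\frac{\mathbb E\langle Y_J,G_W\rangle}{L}-\frac{s\,v(J)}{2L^2}.$$
By (3), orthogonality and Cauchy–Schwarz,
$$\mathbb E\langle Y_J,G_W\rangle=\mathbb E\langle Y_J,Y_W\rangle\ge v(W)-\sqrt{v(W)\,[v(W)+v(W')-v(J)]}.$$
Subadditivity gives $A(L)\le jA(s)$ and
$$A(s)+A(L-s)-A(L)\le jA(s)-A(js)\le q^2A(s)-A(q^2s)\le q^2A(s)\,\ell_i .$$
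Summing over $c$ and using Cauchy–Schwarz again,
$$\sum_c\iota_{c,i,j}\ge\frac{\Phi_i}{j}\Big(\frac12-q\sqrt{\ell_i}\Big).\tag{5}$$
The left side is nonnegative and $\Phi_i\ge F$, so (5) also holds with $F$ in place of $\Phi_i$.

*Step 3: adding the costs.* For fixed $c$, the windows $W$ tile $(c-q^{m+1},c-q]$. By the chain rule,
$$\sum_{i,j}\iota_{c,i,j}\le H(S_c\mid\Gamma)+\sum_{c-q^{m+1}<k\le c}I(\Gamma;D_k\mid D_{<k}).$$
The first term vanishes unless $1\le c\le n$. Hence
$$\sum_{c,i,j}\iota_{c,i,j}\le\sum_{k=1}^nH(S_k)+q^{m+1}H(\Gamma)\le\sum_{k=1}^nH(S_k)+\frac{nPb}{\ln n}.$$
By (4) and (5), the same sum is at least
$$F\Big(\sum_{j=q+1}^{q^2}\frac1j\Big)\,m\,\Big(\frac12-q\sqrt{\frac{2\ln(4\ln^2n)}{m}}\Big)=\Big(\frac12-o(1)\Big)F\ln n,$$
because $m\sim\ln n/\ln q$. The $o(1)$ depends only on $n$, which proves (2). ∎

The bound is attained. Take standard Gaussian $\xi_k$, and accumulate $\kappa$ coordinates on a grid of mesh $1/\ln n$ with range $\sqrt n\ln n$. This uses $(\frac12+o(1))\kappa\log_2n$ bits and gives $F\ge(1-o(1))\kappa n$. Different passes can treat different coordinates.

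Regression scores are products of Gaussian variables, so we need the following variant.

**Corollary 1.** Let $d\le n^2$, and let $z_1,\dots,z_n$ be independent standard normal variables. Suppose that, given $z$, the samples are independent and $g_k=g_k(D_k,z)$ is centered Gaussian with covariance at most $I_d$. Then, for a universal sequence $\delta_n'\to0$,
$$\mathbb E\Big|\mathbb E\Big[\sum_kz_kg_k\,\Big|\,z,\Gamma\Big]\Big|^2\le\min\Big\{nd,\ \frac2{\ln n}\Big(\sum_kH(S_k)+\delta'_n\,nPb\Big)+\delta_n'\Big\}.$$

*Proof.* The bound $nd$ is Jensen's inequality. Put $r=\lceil\ln^4n\rceil$. Outside an event of probability at most $n\exp(-\frac18\ln^2n)$, every $r$ consecutive values $z_k^2$ sum to at most $r(1+1/\ln n)$. The exceptional event contributes $o(1)$.

For the other $z$, merge consecutive groups of $r$ samples into single samples, rescale, and apply Theorem 1 given $z$. Average over $z$ and over the $r$ offsets of the grouping. Finally use $H(S_k\mid z)\le H(S_k)$ and $\ln(n/r)\sim\ln n$. ∎

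In the regression model the score is $\sum_kw_kx_k$. Applying Corollary 1 given $\theta$ yields
$$F(\Gamma)\le\frac1{B_1}\Big(\sum_{k=1}^n\frac{H(S_k\mid\theta)}{\ln2}+o(nPb)\Big)+o(1).\tag{6}$$
The entropies in (6) are conditional on $\theta$. Bits that record what has already been learned therefore do not count toward learning more.

## IV. Fundamental Limits of Prediction

Let $n/d\to\infty$, so that the best excess error with unlimited memory is asymptotic to $d/n$. A sequence of one-pass recursions *predicts with efficiency* $\varphi$ if, for every $\delta>0$,
$$R_k\le(1+o(1))\frac{d}{\varphi k}\quad\text{uniformly for }\delta n\le k\le n .$$

**Theorem 2.** Fix $\varphi\in(0,1]$ and let $n/d\to\infty$. Assume $d\to\infty$ or $\varphi=1$. The least memory for prediction with efficiency $\varphi$ is
$$b=(1+o(1))\,(B_0+\varphi B_1).$$

We first construct the algorithm, in a form that also serves Section V.

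**Proposition 1.** Fix $\varphi\in(0,1]$. Let $n\to\infty$ with $n/d$ bounded away from zero, and assume $d\to\infty$ or $\varphi=1$. There are one-pass recursions with $b\le B_0+\varphi B_1+o(B_1)$ such that:

(i) if $n/d\to\infty$, they predict with efficiency $\varphi$;

(ii) if $n/d\to\alpha<\infty$, then $R_n\to\mathcal E(\varphi\alpha)$.

*Proof.* Fix a large integer $N$ and a small $\eta>0$. Put $h=1/\ln n$ and $\kappa=\lceil\varphi d\rceil$. Start from $\hat\theta=0$ and use $N$ epochs of $m=\lfloor n/N\rfloor$ samples. In epoch $j$, the coordinates $(j-1)\kappa+1,\dots,j\kappa$, taken modulo $d$, are active.

During an epoch $\hat\theta$ is frozen. Each active coordinate has a register that sums
$$g_{k,i}=\sqrt d\,x_{k,i}\,(y_k-\langle x_k,\hat\theta\rangle),\tag{7}$$
with each term randomly rounded, without bias, to $h\mathbb Z$. At the end of the epoch, add $\lambda\sqrt d/m$ times the register to $\hat\theta_i$, and round the result to mesh $h\sqrt{d/n}$. The gain $\lambda$ is chosen below. For now, the registers have unlimited range.

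*Error.* Put $u=\theta-\hat\theta$, $e_i=\mathbb Eu_i^2$ and $\bar e=\sum_ie_i/d$. Given $u$, the terms (7) are i.i.d., with mean $u_i/\sqrt d$ and variance $1+|u|^2/d+u_i^2/d$. The normalized register is therefore $u_i$ plus conditionally centered noise of variance
$$v=\frac dm\big(1+\bar e+e_i/d+O(h^2)\big).$$
The deterministic gain $\lambda=e_i/(e_i+v)$ increases $1/e_i$ by $1/v$. Since $e_i$ stays above a constant times $d/n$, the last rounding changes it by a factor $1+o(1)$. Each coordinate is active in $j\kappa/d\pm1$ of the first $j$ epochs.

In case (i), $\bar e\to0$ after $\lceil1/\varphi\rceil$ epochs. After $j$ epochs we therefore have $1/e_i\ge(1-o(1))(\varphi j-4)m/d$. This gives efficiency $\varphi$ as $N\to\infty$.

In case (ii), let $\bar e_l$ be the value of $\bar e$ after $l$ epochs. It is nonincreasing up to $o(1)$. Summation by parts shows that, after $j$ epochs and uniformly in $i$,
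$$\frac1{e_i}=\frac1\rho+\frac{\varphi\alpha}N\sum_{l<j}\frac1{1+\bar e_l}+O(1/N)+o(1).$$
This is an Euler scheme for $(1/\mathcal E)'=1/(1+\mathcal E)$, whose solution is (1). Gronwall's inequality gives (ii) as $N\to\infty$.

*Memory.* For fixed $N$, Rosenthal's inequality and induction over the epochs give the following bounds in every $L^p$. We always have $\hat\theta_i=O(1)$. After the first activation of coordinate $i$, we have $u_i=O(\sqrt{d/n})$. Its register is $O(n/\sqrt d)$ during the first activation and $O(\sqrt n)$ during later ones.

Allow ranges larger than these by a factor $n^\eta$, and output zero after any overflow. By Markov's inequality with a high moment, overflow has probability $O(n^{-10})$. It changes the errors by $o(d/n)$.

Up to $O(\eta\log n)$ bits each, a stored $\hat\theta_i$ takes $\frac12\log_2(n/d)$ bits and a register takes $\frac12\log_2n$ bits. At its first activation a register takes the sum of the two, but then $\hat\theta_i=0$ needs no storage. The total is $B_0+(\kappa/d)B_1+O(\eta B_1)$. Finally let $N\to\infty$ and $\eta\to0$ slowly. ∎

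*Proof of Theorem 2.* Proposition 1 gives the upper bound. For the lower bound we may assume $b\le2B_1$.

By Lemma 2, efficiency $\varphi$ forces $F(M_n)\ge(\varphi-o(1))n$. It also forces $I(\theta;M_k)\ge B_0\ln2-O(d)$ for $k\ge\delta n$. Since $H(M_k\mid\theta)=H(M_k)-I(\theta;M_k)$, inequality (6) gives
$$\varphi\le\frac{b-(1-\delta)B_0}{B_1}+o(1).$$
Let $\delta\to0$. ∎

### A. General Parametric Models

In fixed dimension, the lower bound needs neither linearity nor Gaussianity.

**Corollary 2.** Let the samples be i.i.d. with density $p_\theta$, where $\theta$ lies in an open subset of $\mathbb R^d$ and $d$ is fixed. Assume that $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$, with nonsingular Fisher information $J(\theta)$. Suppose that one-pass recursions yield estimates $\hat\theta_k(M_k)$ with
$$k\,\mathbb E_\theta(\hat\theta_k-\theta)(\hat\theta_k-\theta)^T\to J(\theta)^{-1},$$
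locally uniformly in $\theta$ and uniformly for $\delta n\le k\le n$, for each $\delta>0$. Then $b\ge(1-o(1))\,d\log_2n$.

*Proof.* We may assume $b\le d\log_2n$. Choose coordinates with $J(\theta_0)=I$ at some point $\theta_0$. Take a smooth prior with finite Fisher information on a ball where $\|J-I\|\le\eta$. The van Trees and maximum-entropy inequalities give
$$F(M_n)\ge(1-\eta-o(1))\,nd,\qquad I(\theta;M_k)\ge\tfrac d2\ln n-O(1)\quad(k\ge\delta n).$$

For each $\theta$, the central limit theorem couples a sum of $r$ scores to an $N(0,rJ(\theta))$ vector, with mean square distance $o(r)$ as $r\to\infty$. Split the stream into groups of $r$, and regard this vector as part of its group. Apply Theorem 1 to the Gaussian vectors and average over $\theta$. The coupling errors are independent and centered given $\theta$, so
$$\frac{F(M_n)}n\le(1+\eta)\Big(\frac{2b}{\log_2n}-(1-\delta)d\Big)+\epsilon_r+o(1),$$
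where $\epsilon_r\to0$ by dominated convergence. Let $n\to\infty$, then $r\to\infty$, and then $\eta,\delta\to0$. ∎

For example, tracking the bias of a coin efficiently takes $n^{1-o(1)}$ states, even for randomized time-varying machines. The plain counter has the optimal exponent.

## V. Fundamental Limits of Generalization

In generalization only the final state is tested. The earlier states need not contain an estimate of $\theta$, and this changes the answer.

### A. Many Samples per Parameter

A sequence of recursions *generalizes with efficiency* $\varphi$ if $R_n\le(1+o(1))\,d/(\varphi n)$.

**Theorem 3.** Fix $\varphi\in(0,1]$ and $P\ge1$, and let $n/d\to\infty$. Assume $d\to\infty$ or $\varphi=P=1$. The least memory for $P$-pass generalization with efficiency $\varphi$ is
$$b=(1+o(1))\max\{B_0,\ \varphi B_1/P\}.$$

*Proof.* Lemma 2 gives $b\ge B_0-O(d)$ and $F(\Gamma)\ge(\varphi-o(1))n$. By (6), the latter implies $Pb\ge(\varphi-o(1))B_1$.

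For the upper bound, we learn the digits of $\theta$ starting from the least significant. Fix $N,\eta,h$ as in Proposition 1. Put $\nu_l=n^{1-2\eta(l-1)}$, and let $L$ be the last index with $\nu_L>d$. The stages below use disjoint samples. We adjust meshes and moduli by bounded factors so that rounding commutes with modular reduction.

*Stage 0.* Apply the algorithm of Proposition 1, with active fraction $\varphi/P$, to the first $n_0$ samples. Here $n_0/d\to\infty$, $n_0\le d\ln n$ and $n_0=o(n)$. This gives a center $\hat\theta$, stored in $O(\eta B_1)$ bits, with $\mathbb E|\theta-\hat\theta|^2/d\to0$ and all coordinate moments bounded. Every later stage sums the rounded terms (7) with this fixed center.

*Stage 1.* Use all remaining samples except the last $o(n)$. Split the coordinates into $P$ nearly equal groups, one for each pass. Within its pass, a group follows the cyclic schedule of Proposition 1 with active fraction $\varphi$. Each coordinate thus receives $(\varphi+O(1/N)+o(1))n$ terms. Keep its running sum only modulo $n^{\eta+\eta^2}\sqrt n$, and round it to mesh $h\sqrt n$ whenever the coordinate becomes inactive.

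*Stages $l=2,\dots,L$.* These take place at the end of the last pass. Treat $\lceil\eta d\rceil$ coordinates at a time, with $\lceil\nu_l\rceil$ fresh samples. Keep each sum modulo $n^{\eta+\eta^2}\sqrt{\nu_l}$, and round it to mesh $\sqrt{\nu_l}$ when it is complete. Together these stages use $O(n^{1-2\eta})$ samples.

*Decoding.* Let $T_{l,i}$ be $\hat\theta_i$ plus $\sqrt d$ times the average that stage $l$ would produce without modular reduction. Put $T_{L+1,i}=0$. Then
$$\mathbb E(T_{1,i}-\theta_i)^2\le(1+O(1/N)+o(1))\frac d{\varphi n}.$$
Moreover, $T_{l,i}-\theta_i=O(\sqrt{d/\nu_l})$ in every $L^p$, for $1\le l\le L+1$.

For $l\le L$, the final state determines $T_{l,i}$ modulo a known number $\mu_{l,i}\asymp n^{\eta^2}\sqrt{d/\nu_{l+1}}$. With probability $1-O(n^{-10})$, we have $|T_{l,i}-T_{l+1,i}|<\mu_{l,i}/2$ for all $l$ and $i$. On this event, choosing nearest representatives recovers $T_{L,i},\dots,T_{1,i}$ in turn. Output the decoded $T_1$. Its coordinates are always $O(n^{2\eta})$, so failures add $o(d/n)$ to the error.

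*Memory.* Stages 0 and 1 use at most $(\varphi/P+O(\eta))B_1$ bits. In stage $l\ge2$, put $\chi=2\eta(l-1)\le B_0/B_1$. The stored residues take $(\chi+O(\eta))B_1$ bits. The active registers take a further $(\lceil\eta d\rceil/d)(1-\chi+O(\eta))B_1$ bits.

The total is at most $B_0+O(\eta B_1)$ if $d\to\infty$, and at most $(1+O(\eta))B_1$ for every $d$. Let $N\to\infty$ and $\eta\to0$ slowly. ∎

### B. The Learning Curve at Every Precision

When $n/d$ stays bounded, the current estimation error acts as additional noise, and the effect of memory accumulates over time.

**Theorem 4.** Let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$, $b/B_1\to\beta\in[0,\infty]$ and $b=o(d^2)$. Put $f=\min\{1,\beta\}$. Then the infimum of $R_n$ over all one-pass recursions with $b$ bits converges to $\mathcal E(f\alpha)$.

For the lower bound, we split the score into a part controlled by Corollary 1 and a part that the state cannot retain.

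Choose $\varepsilon\to0$ such that $\ell=\varepsilon d$ is an integer, $\varepsilon\ge1/\ln d$ and $b\le\varepsilon^4d^2$. Cut the stream into blocks of $\ell$ samples, padding it with ignored samples if needed. Consider one block $D=(X,y)$, where $y=X\theta+w$, with incoming state $M$ and outgoing state $M'$. Below, constants $C$ depend only on $\rho$.

With $Z_t$ as in Lemma 1(c), set
$$\hat\theta=\mathbb E[\theta\mid M,Z_t],\qquad a=\mathbb E[\theta\mid M,Z_t,D]-\hat\theta,\qquad\Sigma=\mathrm{Cov}(\theta\mid M,Z_t,D).$$
That lemma and the chain rule give $\int_0^{\sqrt\varepsilon}\mathbb E|a|^2dt\le2I(\theta;D\mid M)\le\rho\varepsilon d$. Using also its second inequality, we can fix $t\le\sqrt\varepsilon$ with
$$\mathbb E|a|^2\le C\sqrt\varepsilon\,d,\qquad\mathbb E|\Sigma|_F^2\le Cd/\sqrt\varepsilon.\tag{8}$$
Write $Z=Z_t$, $u=\theta-\hat\theta$, $e=|u|^2/d$ and $r=y-X\hat\theta$.

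Given $(\theta,M,Z)$, the entries of $r$ are i.i.d. $N(0,1+e)$. Gaussian conditioning gives
$$X=\frac{ru^T}{d(1+e)}+\tilde X,\qquad w=\frac r{1+e}-\tilde Xu,\tag{9}$$
where $\tilde X$ is independent of $r$ and has i.i.d. rows $N(0,(dI+uu^T)^{-1})$.

Let $Q=Q(r)$ have $\ell-1$ orthonormal rows orthogonal to $r$, and put $V=QX=Q\tilde X$. With $\tilde x=\tilde X^Tr/|r|$, the score of the block is
$$X^Tw=\frac{\tilde X^Tr}{1+e}-V^TVu+\Big[\frac{|r|^2u}{d(1+e)^2}-\frac{(r^T\tilde Xu)\,u}{d(1+e)}-\langle\tilde x,u\rangle\tilde x\Big].\tag{10}$$
The three terms in brackets have mean squares at most $3\varepsilon^2d$, $1$ and $3$. The next proposition disposes of $V^TVu$.

**Proposition 2.** We have $\mathbb E\big|\mathbb E[V^TVu\mid\theta,M,Z,M']\big|^2\le C\varepsilon^{5/4}d$.

*Proof.* Let $\gamma_u$ be the law of $\ell-1$ independent rows $N(0,(dI+uu^T)^{-1})$, and put $\gamma=\gamma_0$. Since $d\gamma_u/d\gamma=(1+|u|^2/d)^{(\ell-1)/2}\exp(-|Vu|^2/2)$, every law $\mu$ satisfies
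$$\mathrm{KL}(\mu\|\gamma)+\frac12\int|Vu|^2d\mu=\mathrm{KL}(\mu\|\gamma_u)+\frac{\ell-1}2\ln\Big(1+\frac{|u|^2}d\Big).\tag{11}$$

The matrices $V,V',V^\circ$ used here have laws that are mixtures of the $\gamma_u$. Their operator norms are thus at most $3$ outside an exponentially unlikely event. By Jensen's inequality, $|u|,|a|\le C\sqrt d$ outside such an event. All moments involved are polynomial in $d$, so these events contribute $O(1)$ to the estimates below.

*Step 1: coupling to a Gaussian matrix.* Put $\mathcal A=(M,Z,r,X^Tr)$. The pair $(\mathcal A,V)$ is equivalent to $(M,Z,D)$. Given $(\theta,\mathcal A)$, the matrix $V$ has law $\gamma_u$.

Round $a$ to mesh $1/d$ to obtain $\bar a$, so that $H(\bar a)=O(d\ln d)$. Set $\mathcal N=(\mathcal A,M',\bar a)$ and $u'=u-\bar a$. Since $(M',\bar a)$ is a function of $(\mathcal A,V)$,
$$I(\theta;V\mid\mathcal N)\le I(\theta;V\mid\mathcal A)\le\mathbb E\,\mathrm{KL}(\gamma_u\|\gamma),\tag{12}$$
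$$\mathbb E\,\mathrm{KL}(P_{V\mid\mathcal N}\|\gamma)\le\mathbb E\,\mathrm{KL}(\gamma_u\|\gamma)+H(M',\bar a)\le C\varepsilon^4d^2 .$$
By Lemma 1(b), we can generate $V'$ from $(\mathcal N,V)$ and fresh randomness so that $V'\sim\gamma$ given $\mathcal N$ and $\mathbb E|V-V'|_F^2\le C\varepsilon^4d$.

Let $\Delta$ be either $V-V'$ or $V^TV-V'^TV'$. Using $\operatorname{tr}(\Delta\Sigma\Delta^T)\le\|\Delta\|\,|\Delta|_F|\Sigma|_F$ and (8), we obtain
$$\mathbb E|\Delta u'|^2\le C\varepsilon^{7/4}d.\tag{13}$$

*Step 2: comparing entropies.* We have $Va=\mathbb E[Vu\mid\mathcal A,V]$ and $\mathbb E|Vu|^2\le\varepsilon d$. Hence (13) gives
$$\mathbb E|V'u'|^2\le\mathbb E|Vu|^2-\mathbb E|Va|^2+C\varepsilon^{11/8}d .$$
Let $\mu$ be the law of $V'$ given $(\theta,\mathcal N)$. Then $\mathbb E\,\mathrm{KL}(\mu\|\gamma)=I(\theta;V'\mid\mathcal N)$, which is bounded by (12) through data processing.

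Apply (11) to $(\mu,u')$ and to $(\gamma_u,u)$, and subtract. Using (8) for the last inequality, we get
$$\mathbb E\,\mathrm{KL}(\mu\|\gamma_{u'})+\tfrac12\mathbb E|Va|^2\le\frac\ell{2d}\,\mathbb E\big||u|^2-|u'|^2\big|+C\varepsilon^{11/8}d\le C\varepsilon^{5/4}d.\tag{14}$$

*Step 3: a second coupling.* By Lemma 1(b) and (14), there is $V^\circ$ with law $\gamma_{u'}$ given $(\theta,\mathcal N)$ and $\mathbb E|V'-V^\circ|_F^2\le C\varepsilon^{5/4}$. Write
$$V^TVu-V^{\circ T}V^\circ u'=V^TV\bar a+(V^TV-V'^TV')u'+(V'^TV'-V^{\circ T}V^\circ)u'.$$
Each term on the right has mean square at most $C\varepsilon^{5/4}d$, by (14), (13) and the choice of $V^\circ$, respectively. Finally,
$$\mathbb E[V^{\circ T}V^\circ u'\mid\theta,\mathcal N]=\frac{(\ell-1)u'}{d+|u'|^2}$$
has squared norm at most $\varepsilon^2d$. Since $\mathcal N$ contains $(M,Z,M')$, the claim follows. ∎

*Proof of Theorem 4.* For the upper bound, use Proposition 1(ii) with $\varphi\uparrow f$. If $f=0$, use $\hat\theta=0$.

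For the lower bound, let $F_j$ be the Fisher trace of the states at the ends of the first $j$ blocks. Put $\zeta_j=1/\rho+F_j/d$. By Observation 1 applied given $\theta$,
$$F_j-F_{j-1}=\mathbb E\big|\mathbb E[X^Tw\mid\theta,M,M']\big|^2,$$
where $(X,w,M,M')$ refer to block $j$.

The first term of (10) equals $(d(1+e))^{-1/2}\sum_kz_kg_k$. Here $z_k=r_k/\sqrt{1+e}$, and $g_k$ is $\sqrt d$ times the $k$-th row of $\tilde X$. Apply Corollary 1 to the block given $(\theta,M,Z)$, noting that $\ln\ell\sim\ln n$. Together with Proposition 2, this yields
$$\zeta_j-\zeta_{j-1}\le\varepsilon\Big(f\,\mathbb E\frac1{1+e}+o(1)\Big),$$
uniformly in $j$.

The observation $Z$ adds at most $\sqrt\varepsilon\,d$ to the Fisher trace. Lemma 2 therefore gives $\mathbb E[1/e]\le(1+o(1))\zeta_{j-1}$. Since $1/(1+e)$ is an increasing concave function of $1/e$,
$$\zeta_j-\zeta_{j-1}\le\varepsilon\Big(\frac{f\zeta_{j-1}}{1+\zeta_{j-1}}+o(1)\Big).$$
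Thus $\zeta+\ln\zeta$ grows by at most $\varepsilon(f+o(1))$ per block. There are $(\alpha+o(1))/\varepsilon$ blocks and $\zeta_0=1/\rho$. Comparison with (1) gives
$$\frac1\rho+\frac{F(M_n)}d\le\frac1{\mathcal E(f\alpha)}+o(1).\tag{15}$$
The first inequality of Lemma 2 completes the proof. ∎

### C. Relation to the $\mathcal L_p$ Bounds

The bounds of [1] concern all $\mathcal L_p$ norms of the error. For recursions in the present model, these norms can be found exactly.

**Corollary 3.** Under the assumptions of Theorem 4, for $1\le p<\infty$,
$$\inf\big(\mathbb E|y-\hat y|^p\big)^{1/p}\longrightarrow c_p\sqrt{1+\mathcal E(f\alpha)},$$
where $c_p$ is the $\mathcal L_p$ norm of a standard normal variable. The infimum is over all one-pass recursions with $b$ bits and all predictors $\hat y(M_n,x)$.

*Proof.* Write $e_*=\mathcal E(f\alpha)$. By Lemma 1(c), choose $t\le d^{-1/2}$ with $\mathbb E|\mathrm{Cov}(\theta\mid M_n,Z_t)|_F^2\le\rho d^{3/2}$, and give $Z_t$ to the predictor. Let $u=\theta-\mathbb E[\theta\mid M_n,Z_t]$ and $e=|u|^2/d$. If $u'$ is a conditionally independent copy of $u$, then
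$$\mathbb E\Big|\mathbb E\big[\exp(i\lambda\langle x,u\rangle)-\exp(-\lambda^2e/2)\,\big|\,M_n,Z_t,x\big]\Big|^2\le\frac{\lambda^2\,\mathbb E|\langle u,u'\rangle|}d\le C\lambda^2d^{-1/4}.$$
By Fourier inversion, the conditional density of $\langle x,u\rangle+w$ is within $o(1)$, in expected supremum norm, of the conditional mixture of the densities $N(0,1+e)$.

This mixture is symmetric and unimodal, so zero is its best predictor under the loss $\min\{|\cdot|^p,K\}$. Let $d\to\infty$ and then $K\to\infty$, using the bounded moments of $e$. This gives
$$\mathbb E|y-\hat y|^p\ge c_p^p\,\mathbb E(1+e)^{p/2}-o(1).$$
By (15) and Lemma 2, $\mathbb E[1/e]\le1/e_*+o(1)$. Since $(1+e)^{p/2}$ is convex and decreasing in $1/e$, the lower bound follows.

Conversely, project the estimate from the upper bound of Theorem 4 onto the ball of radius $2\sqrt{\rho d}$. Its normalized squared error $e$ has bounded moments, with $\mathbb Ee\to e_*$ and $\mathbb E[1/e]\le1/e_*+o(1)$. Hence $\mathbb E[(e-e_*)^2/e]\to0$, and $e\to e_*$ in probability. Given $e$, its prediction error is exactly $N(0,1+e)$. ∎

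## VI. Conclusion

A recursion must spend $\frac12\log_2n$ bits on every direction in which it learns at the full statistical rate, whatever its update rule. In Gaussian linear regression, this determines the memory needed for each efficiency, separates prediction from generalization, and gives the optimal one-pass learning curve at each precision.

Two cases are not settled here: intermediate efficiencies in fixed dimension, and the multi-pass learning curve when $n$ is proportional to $d$ and $b<B_1$.
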